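# A symmetry proof that marginal probabilities are Bayes optimal for NDCG@k under label independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jasinska and Dembczyński proved that, for conditionally independent labels, sorting by marginal probabilities is Bayes optimal for NDCG@k. Their proof first expresses the optimal ranking through auxiliary scores, and then compares these scores by pairing label vectors and subtracting their probabilities. We give a proof that needs neither step. The expected gain from moving a label above its neighbor is an affine function of that label's probability. It is zero when the two labels are equally likely, and nonnegative when the promoted label is certain. Hence it is nonnegative in between. The argument covers every $k$, all ties, and probabilities equal to 0 or 1, with no separate cases.

## 1 Problem statement

We use the setting of [3]. An instance $\boldsymbol{x}$ comes with a random vector $\boldsymbol{y}\in\{0,1\}^m$, and label $j$ is *relevant* if $y_j=1$. We write $|\boldsymbol{y}|=\sum_j y_j$, and denote the marginal probabilities by

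$$\eta_j=\mathbf{P}(y_j=1\mid\boldsymbol{x}).$$

The labels are *conditionally independent* if $y_1,\ldots,y_m$ are mutually independent given $\boldsymbol{x}$.

A classifier assigns to each $\boldsymbol{x}$ a ranking $\sigma$, that is, a permutation in which $\sigma(r)$ is the label at rank $r$. It is *Bayes optimal* for a performance measure if no classifier has a larger expected score. For this it suffices to maximize the conditional expectation at every $\boldsymbol{x}$. We therefore fix $\boldsymbol{x}$, and take all probabilities and expectations conditionally on it.

## 2 Performance measures

Fix $1\le k\le m$. Put $d_r=1/\log_2(r+1)$ for $r\le k$ and $d_r=0$ for $r>k$, so that $d_1\ge\dots\ge d_m\ge0$. The discounted cumulative gain and its normalized version are

$$DCG@k(\boldsymbol{y},\sigma)=\sum_{r=1}^m d_r\,y_{\sigma(r)},\qquad NDCG@k(\boldsymbol{y},\sigma)=N_k(\boldsymbol{y})\,DCG@k(\boldsymbol{y},\sigma),$$

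where $N_k(\boldsymbol{y})=1/(d_1+\dots+d_{|\boldsymbol{y}|})$ and, as in [3], $N_k(\boldsymbol{0})=0$.

The main proof uses only two properties of NDCG@k.

**(P1)** The score depends only on the *pattern* $(y_{\sigma(1)},\ldots,y_{\sigma(m)})$. Indeed, the pattern determines both DCG@k and $|\boldsymbol{y}|$.

**(P2)** Exchanging a relevant label with the label just above it never lowers the score. Indeed, either the pattern is unchanged, or a 1 moves to a rank of at least the same weight while $N_k(\boldsymbol{y})$ stays fixed.

## 3 Bayes optimal predictions

Let $\boldsymbol{h}^*_{D@k}$ be a classifier that lists the $k$ most probable labels in descending order of $\eta_j$, with ties broken arbitrarily. Ranks after the $k$-th do not affect either measure, so we may assume that it sorts all $m$ labels.

For comparison, we recall the starting point of the earlier proof (see also [8]). Our main proof does not use it.

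**Theorem 1** ([3, Theorems 2 and 3])**.** *For any distribution, $\boldsymbol{h}^*_{D@k}$ is Bayes optimal for DCG@k, and sorting in descending order of $\Delta_j=\mathbb{E}[y_jN_k(\boldsymbol{y})]$ is Bayes optimal for NDCG@k.*

*Proof.* The expected scores are $\sum_r d_r\eta_{\sigma(r)}$ and $\sum_r d_r\Delta_{\sigma(r)}$. The rearrangement inequality states that, for non-increasing $d_r$, a sum $\sum_r d_ra_{\sigma(r)}$ is maximal when $a_{\sigma(1)}\ge\dots\ge a_{\sigma(m)}$. □

## 4 Optimality of $\boldsymbol{h}^*_{D@k}$ for NDCG@k

### 4.1 Conditionally independent labels

The following is the main result of [3], where it is Theorem 4.

**Theorem 2.** *If the labels are conditionally independent, then $\boldsymbol{h}^*_{D@k}$ is Bayes optimal for NDCG@k.*

*Proof.* Number the labels in the order chosen by $\boldsymbol{h}^*_{D@k}$, so that $\eta_1\ge\dots\ge\eta_m$. Any other ranking has some label $j$ just above a label $i<j$. Exchanging the two removes one inversion, so repeated exchanges lead to the ranking $1,\ldots,m$. It is thus enough to show that one such exchange does not lower the expected score.

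Let $g(t)$ be the expected gain from the exchange when $\eta_i$ is replaced by $t\in[0,1]$, with the other marginals unchanged and the labels still independent. Then:

- $g$ is affine, because the probability of each label vector is a constant times $t$ or $1-t$.
- $g(\eta_j)=0$ by (P1), because the patterns before and after the exchange then have the same distribution.
- $g(1)\ge0$ by (P2), because label $i$ is then surely relevant.

Since $\eta_j\le\eta_i\le1$, it follows that $g(\eta_i)\ge0$. □

The proof in [3] applies Theorem 1 and then shows that the $\Delta_j$ are ordered like the $\eta_j$. To do so, it splits the label vectors into four classes, matches two of the classes by a bijection, and factors and subtracts the matched probabilities. The same pairing is used for the pick-one-label reduction in [11, Proposition 2] and [4, Proposition 4]. For the Dice score, Dai and Li [1, Appendix D.1] likewise reduce to per-label scores, which they compare by summing over all coordinates but two. The most compact form of this route that we know consists, for NDCG@k, of Theorem 1 and a derivation of the identity

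$$\Delta_i-\Delta_j=(\eta_i-\eta_j)\,\mathbb{E}\left[\frac{1}{d_1+\dots+d_{1+S}}\right],\qquad S=\sum_{l\ne i,j}y_l. \tag{1}$$

Both routes contain a sorting step: the first paragraph of our proof is the usual exchange argument behind the rearrangement inequality. The earlier route also needs the scores $\Delta_j$, the additive formula for the expected NDCG@k, and the cancellation that gives (1). All three are absent here. No expectation is computed, and the form of the normalizer plays no role. Consequently, the same proof applies verbatim to any measure satisfying (P1) and (P2), including measures such as reciprocal rank that have no such additive formula.

The ingredients are classical, and our contribution is only their use to shorten this proof. Functions that are monotone under exchanges, as in (P2), were studied by Hollander, Proschan and Sethuraman [2]. Interchange arguments for stochastically ordered variables were developed by Shanthikumar and Yao [10]. Affinity in a single Bernoulli parameter is the pivotal decomposition of reliability theory. The statement itself is a probability ranking principle in the sense of Robertson [9]. Related results concern the F-measure [5], other measures of predicted sets [6], and ranking measures with independently sampled items [7].

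The proof in [3] also establishes the following intermediate fact. We did not need it, but the same three observations recover it (Appendix A).

**Theorem 3.** *If the labels are conditionally independent, then $\eta_i\ge\eta_j$ if and only if $\Delta_i\ge\Delta_j$.*

### 4.2 NDCG@1

For $k=1$ independence is unnecessary [3, Theorem 5]. The score is then identically $y_{\sigma(1)}$. Its expectation is $\eta_{\sigma(1)}$, which $\boldsymbol{h}^*_{D@1}$ maximizes.

### 4.3 General case

Already for $k=2$, Theorem 2 can fail for dependent labels [3, Appendix C]. We do not address the question, raised in [3], of how much is lost in that case.

The restriction to binary labels, however, can be lifted. Allow gains $y_j\in[0,\infty)$, and put $N_k(\boldsymbol{y})=1/\max_\tau DCG@k(\boldsymbol{y},\tau)$ for $\boldsymbol{y}\ne\boldsymbol{0}$, where $\tau$ ranges over all rankings. For binary vectors this agrees with Section 2.

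**Theorem 4.** *Suppose that the gains are conditionally independent and that $\mathbf{P}(y_i>s)\ge\mathbf{P}(y_j>s)$ for all $s$ and all $i<j$. Then the ranking $1,\ldots,m$ maximizes the expected NDCG@k.*

The proof, in Appendix B, again compares with the case of two identically distributed labels. This extension shows that the symmetry argument differs from pairing, because the termwise inequality used in pairing can now be false. For example, if $y_1$ is uniform on $\{0,2\}$ and $y_2$ is uniform on $\{0,1\}$, the hypothesis holds, yet the vector $(1,0)$ is less probable than $(0,1)$.

## References

[1] B. Dai and C. Li, 'RankSEG: A consistent ranking-based framework for segmentation', arXiv:2206.13086, (2022).

[2] M. Hollander, F. Proschan, and J. Sethuraman, 'Functions decreasing in transposition and their applications in ranking problems', *Annals of Statistics*, **5**, (1977).

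[3] K. Jasinska and K. Dembczyński, 'Bayes optimal prediction for NDCG@k in extreme multi-label classification', (2018).

[4] K. Jasinska-Kobus, M. Wydmuch, K. Dembczyński, M. Kuznetsov, and R. Busa-Fekete, 'Probabilistic label trees for extreme multi-label classification', arXiv:2009.11218, (2020).

[5] D. D. Lewis, 'Evaluating and optimizing autonomous text classification systems', in *SIGIR*, (1995).

[6] N. Natarajan, O. Koyejo, P. Ravikumar, and I. S. Dhillon, 'Optimal decision-theoretic classification using non-decomposable performance metrics', arXiv:1505.01802, (2015).

[7] Y. Pu, D. Lian, and E. Chen, 'Beyond surrogates: A quantitative analysis for inter-metric relationships', arXiv:2603.07671, (2026).

[8] P. Ravikumar, A. Tewari, and E. Yang, 'On NDCG consistency of listwise ranking methods', in *AISTATS*, pp. 618–626, (2011).

[9] S. E. Robertson, 'The probability ranking principle in IR', *Journal of Documentation*, **33**(4), 294–304, (1977).

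[10] J. G. Shanthikumar and D. D. Yao, 'Bivariate characterization of some stochastic order relations', *Advances in Applied Probability*, **23**, (1991).

[11] M. Wydmuch, K. Jasinska, M. Kuznetsov, R. Busa-Fekete, and K. Dembczyński, 'A no-regret generalization of hierarchical softmax to extreme multi-label classification', in *NIPS*, (2018).

## A The order of the scores $\Delta_j$

**Theorem 3.** *If the labels are conditionally independent, then $\eta_i\ge\eta_j$ if and only if $\Delta_i\ge\Delta_j$.*

*Proof.* Let $i\ne j$, and let $g(t)$ be the expectation of $(y_i-y_j)N_k(\boldsymbol{y})$ when $\eta_i$ is replaced by $t$. Thus $g(\eta_i)=\Delta_i-\Delta_j$. As before, $g$ is affine, and $g(\eta_j)=0$ by symmetry. In particular, $\eta_i=\eta_j$ implies $\Delta_i=\Delta_j$.

Now let $\eta_i>\eta_j$. For $t=1$, the variable $(y_i-y_j)N_k(\boldsymbol{y})$ is nonnegative, and it is positive with probability $1-\eta_j>0$. Hence $g(1)>0$, so $g(\eta_i)>0$ and $\Delta_i>\Delta_j$. Reversing the roles of $i$ and $j$ shows that $\eta_i<\eta_j$ implies $\Delta_i<\Delta_j$. □

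## B NDCG@k with graded relevance

**Theorem 4.** *Suppose that the gains are conditionally independent and that $\mathbf{P}(y_i>s)\ge\mathbf{P}(y_j>s)$ for all $s$ and all $i<j$. Then the ranking $1,\ldots,m$ maximizes the expected NDCG@k.*

*Proof.* As in Theorem 2, it suffices to consider exchanging a label $j$ at rank $r$ with a label $i<j$ at rank $r+1$. The score changes by

$$G(\boldsymbol{y})=(d_r-d_{r+1})(y_i-y_j)N_k(\boldsymbol{y})\in[-1,1].$$

We first check that $G$ is non-decreasing in $y_i$. Fix the other coordinates, and let $I(u)$ be the value of $\max_\tau DCG@k(\boldsymbol{y},\tau)$ at $y_i=u$. This is a maximum of finitely many functions $au+b$ with $a,b\ge0$, and $I(u)\ge u$. So, for $u>0$, the function $I(u)$ is positive and non-decreasing, while $I(u)/u$ is non-increasing. Therefore

$$(y_i-y_j)N_k(\boldsymbol{y})=\frac{u}{I(u)}-\frac{y_j}{I(u)}$$

is non-decreasing for $u>0$. If some other coordinate is nonzero, this extends to $u=0$ by continuity. Otherwise the left-hand side is 0 at $u=0$ and 1 for $u>0$, so it is again non-decreasing.

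We finish with the interchange argument of [10]. Replace $y_i$ by a copy of $y_j$ that is independent of $\boldsymbol{y}$. This makes the $i$-th coordinate stochastically smaller. Conditioning on the other coordinates and using the monotonicity of $G$, we see that $\mathbb{E}G$ cannot increase. After the replacement, the patterns before and after the exchange have the same distribution. Since (P1) still holds, the new expectation is 0. Hence the original one is nonnegative. □
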